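\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Viso}{V_{\mathrm{iso}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Optimal Diffusion Processes with Time-Dependent Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On an interval, the fastest time-homogeneous diffusion with a given stationary distribution and average variance has linear drift. We ask whether a variance function that changes with time can do better, when the generator is reversible for the given distribution at every instant. We determine the optimal worst-case exponential rate in $L^2$ on intervals, and on compact connected metric graphs whose stationary density is bounded above and below. Let $\lambda_1\le\lambda_2$ be the first two nontrivial eigenvalues for the time-averaged variance function. The optimal rate is $\lambda_1$ on an interval, $(\lambda_1+\lambda_2)/2$ on a circle, and infinite on every graph with a branch point. The last two values are attained just by lowering the variance near finitely many points at a time. We also find the optimal rate when only the average variance over space and time is given. For a distribution of finite variance on an interval, the linear-drift process and its time changes are then the only optimizers at any finite time. On a circle, the optimal relaxation time is proportional to the largest variance of an isotropic $1$-Lipschitz map into the plane.
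\end{abstract}

\section{Introduction}

Many diffusion processes share the same stationary distribution $\pi$, and for sampling one wants the fastest of them. Multiplying the generator by a constant multiplies the speed, so some budget has to be fixed. Jafarizadeh \cite{J} fixes the average $\widehat\sigma^2/2$ of the variance function $\sigma^2(x)/2$ on an interval. He shows that the best convergence rate is $\widehat\sigma^2/(2V)$, where $V$ is the variance of $\pi$, and that it is attained by a process with linear drift. This process also appears in \cite{BSS}, and its spectral gap is given by the weighted Poincar\'e inequality for the Stein kernel \cite{Sau}. The optimization has been studied on $\R^d$ \cite{CTZ}, on tori \cite{LPRSS} and on finite graphs \cite{SBXD}. In all these works the generator is constant in time.

The variance function is the control in \cite{J}, and a control may depend on time. The budget could be spent first in one region and then in another, with the drift adjusted so that $\pi$ stays invariant. Can such a schedule beat the optimal process? The spectral gap does not decide this, because the generators at different times do not commute and their product is not self-adjoint.

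We show that the answer depends on the topology of the state space. On an interval, no schedule is faster than its own time average, at any time. The process of \cite{J} is therefore optimal among all schedules, and it is the only optimizer up to a time change. On a circle, the best rate for a given time average is exactly the mean of the first two eigenvalues. For a given average variance, the gain over the best time-homogeneous process can be arbitrarily large. On a compact metric graph with a branch point, for example the letter Y, there is no speed limit: one schedule with bounded variance makes every $L^2$ initial density converge faster than any exponential. On circles and graphs we assume that the density of $\pi$ is bounded above and below. The accelerations concern asymptotic rates, and they use variance functions that are very small near finitely many points.

For two matrices, inequalities of Golden--Thompson type compare a product of exponentials with the exponential of the sum \cite{CFKK}. Masuda, Klemm and Egu\'iluz \cite{MKE} use this to argue that switching slows down diffusion on networks. For three or more general factors the direct extension is false, and the known substitutes modify the product \cite{SBT}. We prove the direct extension for any number of diffusion semigroups on an interval with a common stationary distribution. The proof combines two known ideas. One is the positivity theorem of Karlin and McGregor \cite{KM}. The other is the logarithmic averaging that compares the \emph{principal} Floquet exponent of a positive system with an averaged eigenvalue \cite{HSV,CGP}. For a Markov evolution the principal exponent is zero, so we apply the averaging to two or three non-colliding particles. The comparison and censoring inequalities for monotone chains \cite{FK,PW} are related, but they compare two evolutions step by step, whereas we only use time averages.

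In the other direction, Wang and Lu \cite{WL} observe that raising barriers can speed up a finite-state chain at a finite time. Rowan \cite{Row} constructs incompressible flows on tori of dimension at least two for which particular solutions of the advection--diffusion equation decay superexponentially. Averaging eigenvalues by a rotation is the mechanism of \cite{HHS}, where the rotation comes from a non-reversible drift. Sending one Lyapunov direction onto another is a standard device in dynamics \cite{Bo}, and annihilating a space in finitely many steps is familiar from finite-time consensus \cite{HSJ}. In our setting the rotation has to be produced by reversible generators alone. To our knowledge, the optimal rates found here are new.

Section \ref{sec:pre} sets up the problem, and Section \ref{sec:approach} develops the speed limit and the accelerating schedules. Section \ref{sec:main} contains the main results, Section \ref{sec:ex} gives examples, and Section \ref{sec:con} concludes. Two routine convergence statements are proved in the Appendix.

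\section{Preliminaries}\label{sec:pre}

\subsection{State Spaces and Variance Functions}

The state space $\Gamma$ and the probability density $\pi$ are of one of three types.
\begin{itemize}
\item An \emph{interval}: $\Gamma=(x_1,x_2)$, possibly unbounded, with $\pi$ locally bounded above and below by positive constants.
\item A \emph{circle}, with $\pi$ bounded above and below by positive constants.
\item A \emph{branched graph}: a compact connected metric graph with finitely many edges and a vertex of degree at least three, with $\pi$ bounded above and below by positive constants.
\end{itemize}
Every compact connected metric graph is a segment, a circle or a branched graph. We also write $\pi$ for the measure, $\pi(f)=\int f\,d\pi$, and $\ip{\cdot}{\cdot}$ for the inner product of $L^2=L^2(\pi)$. The subspace of functions with mean zero is $L^2_0$.

A \emph{variance function} $b=\sigma^2/2$ is a measurable function on $\Gamma$, locally bounded above and below by positive constants, with $\pi(b)<\infty$. It defines the closed form
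\[
\E_b(f)=\int_\Gamma b\,(f')^2\,d\pi .
\]
The domain $\D_b$ consists of the continuous, locally absolutely continuous $f\in L^2$ with $\E_b(f)<\infty$. The associated operator is $H_bf=-(b\pi f')'/\pi$, with no-flux conditions at the ends and Kirchhoff conditions at the vertices. Thus $-H_b$ generates the $\pi$-reversible diffusion with variance function $b$ and drift $(b\pi)'/\pi$. It is a conservative strong Markov process with continuous paths, reflected at the ends that it can reach \cite{CF}.

Let $\lambda_1(b)\le\lambda_2(b)\le\cdots$ be the min--max values of $H_b$ on $L^2_0$. They are the eigenvalues when the spectrum is discrete, as it is on circles and branched graphs. Ky Fan's principle states that
\begin{equation}\label{eq:kyfan}
\sum_{j=1}^k\lambda_j(b)=\inf\Big\{\sum_{j=1}^k\E_b(f_j):\ f_1,\dots,f_k\in\D_b\cap L^2_0\ \text{orthonormal}\Big\}.
\end{equation}

Suppose that $\Gamma$ is an interval and that $\pi$ has mean $m_1$ and finite variance $V$. Put
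\[
\phi(x)=\frac{x-m_1}{\sqrt V},\qquad \kappa(x)=\frac1{\pi(x)}\int_{x_1}^x(m_1-z)\pi(z)\,dz .
\]
The Stein kernel $\kappa$ satisfies $\pi(\kappa)=V$ and $\lambda_1(\kappa)=1$ \cite{J,Sau}. The optimal variance function of \cite{J} is $\widehat\sigma^2\kappa/(2V)$.

\subsection{Fokker--Planck Equation with a Schedule}

A \emph{schedule} is a measurable function $a(t,x)$ on $[0,\infty)\times\Gamma$ with the following property. There is a locally finite partition of the time axis into intervals, on each of which $c^{-1}b\le a(t,\cdot)\le cb$ for some variance function $b$ and some constant $c$. The density $u$ of the process with respect to $\pi$ solves
\begin{equation}\label{eq:fp}
\partial_tu=\frac1\pi\,\partial_x\big(a(t,x)\,\pi\,\partial_xu\big)=-H_{a(t)}u .
\end{equation}
By Lions' theorem \cite[Ch.~XVIII]{DL}, \eqref{eq:fp} has a unique weak solution $u(t)=P_{t,s}u(s)$ for each $u(s)\in L^2$. We write $P_t=P_{t,0}$. These operators are contractions, fix the constants and preserve $L^2_0$. The adjoint $P_{t,s}^*$ is obtained by running the schedule in reverse order.

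Let $\|\cdot\|_0$ be the operator norm on $L^2_0$. Then $\|P_t\|_0^2$ is the worst-case factor by which the $\chi^2$-distance to $\pi$ is reduced. The \emph{convergence rate} of the schedule is
\[
R(a)=\liminf_{t\to\infty}\,-\frac1t\log\|P_t\|_0 .
\]
A constant schedule $b$ has rate $\lambda_1(b)$. We write $\|\wedge^kP_t\|_0$ for the norm of the $k$-th exterior power of $P_t|_{L^2_0}$. It is at most $\|P_t\|_0^k$.

\subsection{The Two Optimization Problems}

The time-averaged variance function and the total budget spent are
\[
\bar a_t(x)=\frac1t\int_0^ta(s,x)\,ds,\qquad B_t=t\,\pi(\bar a_t).
\]
In the first problem the time average is limited at every point by a variance function $b$. In the second only the average variance is limited, as in \cite{J}:
\begin{align*}
\Lambda(b)&=\sup\big\{R(a):\ \bar a_t\le(1+o(1))\,b\ \text{ uniformly on $\Gamma$ as $t\to\infty$}\big\},\\
\Lambda^*&=\sup\big\{R(a):\ \limsup_{t\to\infty}B_t/t\le\widehat\sigma^2/2\big\}.
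\end{align*}

\section{Speed Limits and Accelerating Schedules}\label{sec:approach}

\subsection{A Speed Limit from Non-Colliding Particles}

The first lemma is an operator form of the logarithmic averaging used in \cite{HSV,CGP}.

\begin{lemma}\label{lem:log}
Let $A_1,\dots,A_r$ be nonnegative self-adjoint operators on a space $L^2(m)$ whose semigroups preserve positivity. Let $\psi\ge0$ be a unit vector in all their form domains. For every $w\ge0$ in $L^2(m)$,
\[
\ip{\psi}{e^{-A_r}\cdots e^{-A_1}w}\ge\exp\Big(\int\psi^2\log\frac w\psi\,dm-\sum_{j=1}^r\|A_j^{1/2}\psi\|^2\Big).
\]
The integral is taken over $\{\psi>0\}$ and may equal $-\infty$.
\end{lemma}

\begin{proof}
We may assume that $w\ge\eta\psi$ with $\eta>0$, since we can replace $w$ by $w+\eta\psi$ and let $\eta\downarrow0$. Fix $\varepsilon>0$, and put $K_j=e^{-\varepsilon A_j}$ and $A_j^\varepsilon=(I-K_j)/\varepsilon$. Let $u(0)=w$, and let $\dot u=-A_j^\varepsilon u$ for times in $[j-1,j]$. The power series of $e^{sK_j/\varepsilon}$ shows that $u\ge c\psi$ on $[0,r]$, with $c=\eta e^{-r/\varepsilon}$.

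Put $v=\psi^2/u$, with $v=0$ where $\psi=0$. Then $0\le v\le\psi/c$. Hence $\Phi=\int\psi^2\log(u/\psi)\,dm$ is finite and piecewise $C^1$ in time, and
\[
\dot\Phi=\ip{v}{\dot u}=\varepsilon^{-1}\big(\ip{v}{K_ju}-1\big).
\]
Apply $K_j$ to the inequality $2\psi\le\theta u+v/\theta$ and optimize over rational $\theta>0$. This gives $(K_j\psi)^2\le(K_ju)(K_jv)$ almost everywhere. Since $\psi^2=uv$, it follows that
\[
\psi\,K_j\psi\le\sqrt{(v\,K_ju)(u\,K_jv)}\le\tfrac12\big(v\,K_ju+u\,K_jv\big).
\]
As $K_j$ is self-adjoint, integration gives $\ip{\psi}{K_j\psi}\le\ip{v}{K_ju}$. Therefore
\[
\dot\Phi\ge-\ip{\psi}{A_j^\varepsilon\psi}\ge-\|A_j^{1/2}\psi\|^2 .
\]
By Jensen's inequality for the probability measure $\psi^2m$, we have $\ip{\psi}{u(r)}\ge e^{\Phi(r)}$. This is the claim with $e^{-A_j^\varepsilon}$ in place of $e^{-A_j}$. Finally, $e^{-A_j^\varepsilon}\to e^{-A_j}$ strongly as $\varepsilon\to0$.
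\end{proof}

Now let $\Gamma$ be an interval, or a circle identified with $[0,\ell)$. An antisymmetric function of $n$ variables is determined by its restriction to the chamber $C=\{y_1<\dots<y_n\}$. This identifies $\wedge^nL^2$ with $L^2(C,m)$, where $m=n!\,\pi^{\otimes n}$. The next lemma is due to Karlin and McGregor \cite{KM}. We recall its proof.

\begin{lemma}\label{lem:km}
Let $\Gamma$ be an interval, or let $\Gamma$ be a circle and $n$ be odd. Then $\wedge^ne^{-tH_b}$ preserves positivity on $L^2(C,m)$.
\end{lemma}

\begin{proof}
Let $Y_t$ consist of $n$ independent copies of the diffusion, started at $y\in C$. Let $\zeta$ be the first time at which two of them meet. Take a bounded antisymmetric $F$ that is nonnegative on $C$. For each $s$, the function $z\mapsto\mathbb E_zF(Y_s)$ is antisymmetric, so it vanishes when two coordinates agree. The strong Markov property gives $\mathbb E_yF(Y_t)=\mathbb E_y[F(Y_t);\,\zeta>t]$.

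Before time $\zeta$ the particles keep their order on an interval, and their cyclic order on a circle. A cyclic shift of an odd number of points is an even permutation. So in both cases $F(Y_t)\ge0$ on $\{\zeta>t\}$.
\end{proof}

\begin{lemma}\label{lem:particles}
Let $\Gamma$ be an interval and $k\ge1$, or let $\Gamma$ be a circle and $k$ be even. Put $n=k+1$. For every schedule, $\wedge^nP_t$ preserves positivity on $L^2(C,m)$. Moreover, let $f_1,\dots,f_k\in\D_{\bar a_t}\cap L^2_0$ be orthonormal, let $f_0=1$, and put $\psi=(n!)^{-1/2}|\det(f_{i-1}(y_j))_{i,j\le n}|$ on $C$. Then for every $w\ge0$ in $L^2(C,m)$,
\begin{equation}\label{eq:particles}
\ip{\psi}{(\wedge^nP_t)w}\ge\exp\Big(\int_C\psi^2\log\frac w\psi\,dm-t\sum_{i=1}^k\E_{\bar a_t}(f_i)\Big).
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that the schedule takes the values $a_1,\dots,a_r$ for durations $t_1,\dots,t_r$. Define $A_j$ by $e^{-sA_j}=\wedge^ne^{-st_jH_{a_j}}$. These semigroups preserve positivity by Lemma \ref{lem:km}.

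The determinant $\Psi=(n!)^{-1/2}\det(f_{i-1}(y_j))$ is a unit vector, and $\|A_j^{1/2}\Psi\|^2=t_j\sum_i\E_{a_j}(f_i)$. Positivity gives $\ip{\psi}{e^{-sA_j}\psi}\ge\ip{\Psi}{e^{-sA_j}\Psi}$ for all $s>0$. Letting $s\downarrow0$ shows that $\|A_j^{1/2}\psi\|\le\|A_j^{1/2}\Psi\|$. Since $\sum_jt_ja_j=t\bar a_t$, Lemma \ref{lem:log} gives \eqref{eq:particles}.

For a general schedule, take finer and finer dyadic subdivisions of its defining time intervals in $[0,t]$, and replace $a$ by its time average on each piece. This leaves $\bar a_t$ unchanged. The new schedules converge to $a$ almost everywhere, so their propagators converge strongly to $P_t$ by Lemma \ref{lem:stab} in the Appendix. Both assertions pass to the limit.
\end{proof}

\subsection{Acceleration by Gates}

In this subsection $\Gamma$ is a circle or a branched graph, and a variance function $b$ is fixed. Let $Z$ be a finite set of points in the interiors of edges. We call them \emph{gates}. Closing the gates cuts $\Gamma$ into connected \emph{cells}. Let $G^Z_t$ be the semigroup of the form $\E_b$ on the cut graph, so that functions may jump at $Z$ and the diffusion is reflected there. It preserves the mean on each cell.

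Let $\Pi_Z$ be the projection that replaces a function by its mean on each cell. Then
\begin{equation}\label{eq:gap}
\|G_t^Z-\Pi_Z\|=e^{-\gamma_Zt}\qquad\text{for some }\gamma_Z>0 .
\end{equation}
On a cell of total length at most $\delta$ we have $|f(x)-f(y)|^2\le\delta\int(f')^2dx$. So if all cells have total length at most $\delta$, then
\begin{equation}\label{eq:fine}
\gamma_Z\ge\frac{\inf(b\pi)}{\delta^2\sup\pi}.
\end{equation}

A \emph{word} is a finite product $W=G^{Z_r}_{t_r}\cdots G^{Z_1}_{t_1}$, and its \emph{duration} is $|W|=\sum t_i$. The identity is the empty word. Words are idealizations, because a schedule must be positive. The next lemma shows that this makes no difference to the rate.

\begin{lemma}\label{lem:words}
Let $0<L\le\infty$. Suppose that for every $r<L$ there is a word with $|W|>0$ and $\|W\|_0\le e^{-r|W|}$. Then for every $r<L$ there is a periodic schedule $a\le b$ with $R(a)\ge r$, and there is a schedule $a\le b$ with $R(a)\ge L$. These schedules are piecewise constant in time, and at each time they differ from $b$ only near finitely many points.
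\end{lemma}

\begin{proof}
Let $0<r<r'<L$ and $\|W\|_0\le e^{-r'|W|}$. By Lemma \ref{lem:gate} in the Appendix, $W^N$ is a strong limit of propagators of schedules of the stated form, of duration $N|W|$. Precede each of them by $e^{-H_b}$. This operator is compact, so the convergence becomes convergence in norm. We obtain a propagator $M$ of duration $D=N|W|+1$ with $\|M\|_0\le2e^{-r'N|W|}$. For large $N$ this is at most $e^{-rD}$. Repeating $M$ gives the periodic schedule.

Now take $0<r_j\uparrow L$, with corresponding $M_j$ and $D_j$. Repeat $M_1$, then $M_2$, and so on, letting stage $j$ last at least $jD_{j+1}$. At a time $t$ in stage $j+1$, the completed periods cover all of $[0,t]$ except a part of length at most $D_{j+1}\le t/j$. The average of the $r_i$ over the completed periods, weighted by duration, tends to $L$. Hence $R(a)\ge L$.
\end{proof}

Both accelerations rest on the following change of sign. It uses three disjoint connected sets with connected complements, and an interval has no such sets.

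\begin{lemma}\label{lem:steer}
Let $T$ be a cell of a set of gates $Z_0$, which may be empty. Let $S_1,S_2,S_3\subset T$ be disjoint. Suppose that for each $i$ there is a set of gates $Z_i\supset Z_0$ that splits $T$ into exactly two cells, $S_i$ and $T\setminus S_i$. Let $f,g\in L^2_0$ be supported in $T$, with nonzero integrals over $S_1$. Then some word $W$ in the semigroups $G^{Z_1},G^{Z_2},G^{Z_3}$ satisfies $\ip{g}{Wf}=0$.
\end{lemma}

\begin{proof}
Put $e_i=1_{S_i}-\frac{\pi(S_i)}{\pi(T)}1_T$, and let $Q_i$ be the orthogonal projection onto $e_i$. On functions in $L^2_0$ supported in $T$, we have $G_t^{Z_i}\to Q_i$ as $t\to\infty$. For $i\ne j$,
\[
\ip{e_i}{e_j}=-\pi(S_i)\pi(S_j)/\pi(T)<0 .
\]
Consequently
\[
Q_1Q_3Q_2Q_1=\theta\,Q_1,\qquad
\theta=\frac{\ip{e_1}{e_3}\ip{e_3}{e_2}\ip{e_2}{e_1}}{\|e_1\|^2\|e_2\|^2\|e_3\|^2}<0 .
\]
The values $\ip{g}{Wf}$ form an interval, because shrinking the durations joins each of them continuously to $\ip gf$. The closure of this interval contains $\ip{g}{Q_1f}\neq0$ and $\theta\ip{g}{Q_1f}$. These have opposite signs, so the interval contains $0$.
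\end{proof}

On a branched graph this step can be repeated, one cell at a time.

\begin{lemma}\label{lem:peel}
Let $\Gamma$ be a branched graph, and let $Z$ meet every edge. For each $f\in L^2_0$ there is a word $W$ with $\Pi_ZWf=0$.
\end{lemma}

\begin{proof}
Let $o$ be a vertex of degree at least three, and let $C_0$ be its cell. Every cell is a segment or a star. Consider the connected multigraph whose vertices are the cells and whose edges are the gates. Choose a spanning tree in it, and keep all other gates closed throughout. Number the cells $C_0,\dots,C_M$ so that each $C_j$ with $j\ge1$ is joined in the spanning tree to exactly one earlier cell. Let $T_j$ be the union of $C_0,\dots,C_j$, with the tree gates between them open. It is a metric tree that contains a neighbourhood of $o$.

We treat $j=M,M-1,\dots,1$ in turn. Suppose that the current function $f$ has mean zero on each of $C_{j+1},\dots,C_M$, and hence on $T_j$. If it has mean zero on $C_j$, nothing is needed. Otherwise, close all gates of $Z$ except the tree gates inside $T_j$, and put $S_1=C_j$. One gate separates $S_1$ from the rest of $T_j$.

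The set $T_j\setminus\{o\}$ has at least three components, and $S_1$ lies in one of them. In each of two other components place a gate near $o$. Let $S_2$ and $S_3$ be the parts of $T_j$ beyond these two gates. Apply Lemma \ref{lem:steer} to $T=T_j$, to the function $f1_{T_j}$, and to $g=e_1$. The resulting word makes the mean on $C_j$ zero. It does not change the means on $C_{j+1},\dots,C_M$, whose gates are closed.

After the last step the mean on $C_0$ is zero too, since the total mean is zero.
\end{proof}

\section{Main Results}\label{sec:main}

The first theorem compares an arbitrary schedule with its time average.

\begin{theorem}\label{th:avg}
Let $\Gamma$ be an interval and $k\ge1$, or let $\Gamma$ be a circle and $k$ be even. For every schedule and every $t>0$,
\[
\|\wedge^kP_t\|_0\ge\exp\Big(-t\sum_{j=1}^k\lambda_j(\bar a_t)\Big).
\]
In particular, $\|P_t\|_0\ge e^{-t\lambda_1(\bar a_t)}$ on an interval, and $\|P_t\|_0\ge e^{-t(\lambda_1(\bar a_t)+\lambda_2(\bar a_t))/2}$ on a circle.
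\end{theorem}

\begin{proof}
Take $w=\psi$ in \eqref{eq:particles} and use \eqref{eq:kyfan}. This gives the stated lower bound for the norm of $\wedge^{k+1}P_t$ on $\wedge^{k+1}L^2$. The splitting $L^2=\R1\oplus L^2_0$ identifies this operator with the direct sum of the $k$-th and $(k+1)$-th exterior powers of $P_t|_{L^2_0}$. As $P_t$ is a contraction, the norm of the direct sum is $\|\wedge^kP_t\|_0$. The last assertions are the cases $k=1$ and $k=2$.
\end{proof}

This contains a Golden--Thompson inequality with any number of factors. Suppose that $M=e^{-H_{a_r}}\cdots e^{-H_{a_1}}$ is compact on an interval, and order its eigenvalues $\mu_j$ on $L^2_0$ by decreasing modulus. Theorem \ref{th:avg}, applied to the powers of $M$, and the spectral radius formula give
\[
|\mu_1\cdots\mu_k|\ge\exp\Big(-\sum_{j=1}^k\lambda_j(a_1+\dots+a_r)\Big)\qquad(k\ge1).
\]

The second theorem solves the first optimization problem.

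\begin{theorem}\label{th:profile}
For every variance function $b$,
\[
\Lambda(b)=
\begin{cases}
\lambda_1(b)&\text{on an interval},\\[2pt]
\tfrac12\big(\lambda_1(b)+\lambda_2(b)\big)&\text{on a circle},\\[2pt]
+\infty&\text{on a branched graph}.
\end{cases}
\]
In each case the value is attained by a schedule that is piecewise constant in time and satisfies $0<a\le b$. Periodic schedules of this kind reach or exceed every rate below $\Lambda(b)$.
\end{theorem}

\begin{proof}
If $\bar a_t\le(1+\varepsilon)b$, then $\lambda_j(\bar a_t)\le(1+\varepsilon)\lambda_j(b)$. So the upper bounds follow from Theorem \ref{th:avg}. On an interval the constant schedule $b$ attains the bound. In the other two cases we verify the hypothesis of Lemma \ref{lem:words}.

\emph{Circle.} Write $\lambda_j=\lambda_j(b)$, and let $\phi_1$ be a normalized eigenfunction for $\lambda_1$. Choose three disjoint closed arcs $S_1,S_2,S_3$ with $\phi_1>0$ on $S_1$. Lemma \ref{lem:steer} gives a word $W$ with $\ip{\phi_1}{W\phi_1}=0$. On $L^2_0$ write $e^{-sH_b}=e^{-\lambda_1s}Q+N_s$, where $Q$ projects onto $\phi_1$ and $\|N_s\|\le e^{-\lambda_2s}$. Since $QWQ=0$,
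\[
\|e^{-sH_b}\,W\,e^{-sH_b}\|_0\le2e^{-(\lambda_1+\lambda_2)s}+e^{-2\lambda_2s}\le3e^{-(\lambda_1+\lambda_2)s}.
\]
This word has duration $2s+|W|$, and $W$ does not depend on $s$. Letting $s\to\infty$ verifies the hypothesis with $L=(\lambda_1+\lambda_2)/2$.

\emph{Branched graph.} Take a set of gates $Y$ with $N+1\ge2$ cells. By \eqref{eq:fine} there is a set of gates $Z$, meeting every edge, with $\gamma_Z\ge N\gamma_Y$. The space $F_0=\Pi_YL^2_0$ has dimension $N$. By Lemma \ref{lem:peel}, there is a word $W_1$ such that $\Pi_ZW_1$ annihilates a nonzero vector of $F_0$. So $F_1=\Pi_ZW_1F_0$ has dimension at most $N-1$. We repeat this with $F_1$ and continue, using empty words once the space is zero. After $N$ steps,
\[
\Pi_ZW_N\cdots\Pi_ZW_1\,\Pi_Y=0\quad\text{on }L^2_0 .
\]
Replace $\Pi_Y$ by $G^Y_{s/\gamma_Y}$ and each $\Pi_Z$ by $G^Z_{s/\gamma_Z}$. All factors are contractions, so by \eqref{eq:gap} each replacement changes the product by at most $e^{-s}$ in norm. The result is a word $W$ with
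\[
\|W\|_0\le(N+1)e^{-s},\qquad 0<|W|\le\frac{2s}{\gamma_Y}+\sum_{i=1}^N|W_i| .
\]
The words $W_i$ do not depend on $s$, so large $s$ gives every $r<\gamma_Y/2$. By \eqref{eq:fine}, $\gamma_Y$ can be made arbitrarily large. This verifies the hypothesis with $L=\infty$.
\end{proof}

We turn to the second problem. On a circle, call a map $F:\Gamma\to\R^2$ \emph{isotropic} if its covariance matrix under $\pi$ is a multiple of the identity. Let $\Var F$ be the trace of that matrix, and define
\[
\Viso=\sup\{\Var F:\ F\text{ is isotropic and $1$-Lipschitz for arc length}\}.
\]

\begin{theorem}\label{th:budget}
Let the average variance $\widehat\sigma^2/2>0$ be given.
\begin{enumerate}
\item[(i)] On an interval, suppose that $\pi$ has finite variance $V$. Every schedule satisfies
\[
\|P_t\|_0\ge e^{-B_t/V}\quad(t>0),\qquad\text{and}\qquad\Lambda^*=\frac{\widehat\sigma^2}{2V}.
\]
Equality holds at a time $t$ if and only if $a(s,x)=c(s)\kappa(x)$ almost everywhere on $[0,t]\times\Gamma$, for some function $c$.
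\item[(ii)] On a circle, every schedule satisfies
\[
\|P_t\|_0\ge e^{-B_t/\Viso}\quad(t>0),\qquad\text{and}\qquad\Lambda^*=\frac{\widehat\sigma^2}{2\Viso}.
\]
\item[(iii)] On a branched graph, $\Lambda^*=\infty$.
\end{enumerate}
\end{theorem}

Part (iii) follows from Theorem \ref{th:profile} with $b$ constant. Part (ii) follows from Theorems \ref{th:avg} and \ref{th:profile} together with Lemma \ref{lem:iso} below. Lemmas \ref{lem:mean} and \ref{lem:rigid} give the inequality and the equality case of part (i). The value of $\Lambda^*$ in (i) then follows, since the constant schedule $\widehat\sigma^2\kappa/(2V)$ attains the bound.

Lemma \ref{lem:mean} says more than is needed. It bounds the rate from a single monotone initial density, even if the schedule is designed for that density.

\begin{lemma}\label{lem:mean}
In the setting of Theorem \ref{th:budget}(i), let $h\in L^2$ be nondecreasing, and put
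\[
I(h)=\frac1V\iint_{x<y}(y-x)^2\log\frac{h(y)-h(x)}{y-x}\,d\pi(x)\,d\pi(y)\in[-\infty,\infty).
\]
For every schedule, $P_th$ is nondecreasing and
\begin{equation}\label{eq:mean}
\ip{\phi}{P_th}\ge\sqrt V\,e^{I(h)}\,e^{-B_t/V}.
\end{equation}
In particular, $\|P_t\|_0\ge\ip{\phi}{P_t\phi}\ge e^{-B_t/V}$.
\end{lemma}

\begin{proof}
Use Lemma \ref{lem:particles} with $k=1$, $f_1=\phi$ and $w(x,y)=(h(y)-h(x))/\sqrt2$. Then $\psi=(y-x)/\sqrt{2V}$, and
\[
(\wedge^2P_t)w=\big(P_th(y)-P_th(x)\big)/\sqrt2 .
\]
This function is nonnegative on the chamber, so $P_th$ is nondecreasing. The left side of \eqref{eq:particles} equals $\ip{\phi}{P_th}$, and $t\E_{\bar a_t}(\phi)=B_t/V$. This gives \eqref{eq:mean}. For $h=\phi$ we have $e^{I(h)}=V^{-1/2}$.
\end{proof}

\begin{lemma}\label{lem:rigid}
In the setting of Theorem \ref{th:budget}(i), $\|P_t\|_0=e^{-B_t/V}$ if and only if $a(s,x)=c(s)\kappa(x)$ almost everywhere on $[0,t]\times\Gamma$.
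\end{lemma}

\begin{proof}
If $a=c\kappa$, then $P_t=\exp(-H_\kappa\int_0^tc)$ and $B_t=V\int_0^tc$. Equality follows from $\lambda_1(\kappa)=1$.

Conversely, assume equality. By Lemma \ref{lem:mean}, the number $\rho=\ip{\phi}{P_t\phi}$ equals $e^{-B_t/V}$. Put $u(s)=P_s\phi$ and $v(s)=P_{t,s}^*\phi$. Both functions are nondecreasing in $x$ and have mean zero, and $\ip{u(s)}{v(s)}=\rho$.

Let $g(s,x)$ be bounded and measurable. For small $|\varepsilon|$ consider the schedule $a(1+\varepsilon g)$, with corresponding $u_\varepsilon$ and $\rho_\varepsilon$. We differentiate $\ip{u_\varepsilon(s)}{v(s)}$ in $s$, integrate over $[0,t]$, and use Lemma \ref{lem:stab}. This gives
\[
\rho_\varepsilon-\rho=-\varepsilon\int_0^t\!\!\int ag\,u_\varepsilon'v'\,d\pi\,ds=-\varepsilon\int_0^t\!\!\int ag\,u'v'\,d\pi\,ds+o(\varepsilon),
\]
where primes denote derivatives in $x$. On the other hand, Lemma \ref{lem:mean} gives
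\[
\rho_\varepsilon\ge\rho\exp\Big(-\frac\varepsilon V\int_0^t\!\!\int ag\,d\pi\,ds\Big)
\]
for both signs of $\varepsilon$, with equality at $\varepsilon=0$. So the derivatives at $0$ agree. Since $g$ is arbitrary, $u'v'=\rho/V$ almost everywhere.

For almost every $s$, the Cauchy--Schwarz inequality now gives
\[
\rho=\iint_{x<y}\Big(\int_x^yu'\Big)\Big(\int_x^yv'\Big)\,d\pi(x)\,d\pi(y)
\ge\iint_{x<y}\Big(\int_x^y\sqrt{u'v'}\Big)^2d\pi(x)\,d\pi(y)=\rho .
\]
Equality forces $u'/v'$ to be constant in $x$. The product $u'v'$ is also constant, so $u'$ is constant. Hence $u(s)=\beta(s)\phi$, where $\beta(s)=\ip{\phi}{P_s\phi}$ is positive and absolutely continuous.

Test \eqref{eq:fp} with a function $f$ such that $f'\in C_c^\infty(\Gamma)$. Since $\ip{\phi}{f}=V^{-1/2}\int\kappa f'\,d\pi$, we get $\int(\dot\beta\kappa+\beta a)f'\,d\pi=0$ for almost every $s$. A countable dense family of such $f'$ shows that $a=-(\dot\beta/\beta)\kappa$ almost everywhere.
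\end{proof}

The last lemma is an isotropic counterpart of the duality between fastest mixing and maximum variance in \cite{SBXD}.

\begin{lemma}\label{lem:iso}
On a circle, $\sup\{\frac12(\lambda_1(b)+\lambda_2(b)):\ \pi(b)=1\}=1/\Viso$.
\end{lemma}

\begin{proof}
Put $J(b)=\lambda_1(b)+\lambda_2(b)$. Let $F$ be isotropic, $1$-Lipschitz and not constant. After centering, the two components of $(2/\Var F)^{1/2}F$ are orthonormal in $L^2_0$. So \eqref{eq:kyfan} gives $J(b)\le2\pi(b)/\Var F$, which is one of the two inequalities.

For the other, fix $0<\varepsilon<1$ and let $\mathcal K=\{b:\ \varepsilon\le b\le1/\varepsilon,\ \pi(b)=1\}$. This set is convex and weak-$*$ compact in $L^\infty$. By \eqref{eq:kyfan}, $J$ is an infimum of weak-$*$ continuous functions on $\mathcal K$, so it has a maximizer $b$. We have $0<J(1)\le J(b)\le C_1$, where $C_1$ does not depend on $\varepsilon$; for the upper bound use any fixed Lipschitz pair in \eqref{eq:kyfan}. Let $\phi_1,\phi_2$ be orthonormal eigenfunctions for $\lambda_1(b),\lambda_2(b)$, and put $q=(\phi_1')^2+(\phi_2')^2$.

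The eigenvalues of a regular periodic Sturm--Liouville problem satisfy $0<\lambda_1\le\lambda_2<\lambda_3$ \cite[Ch.~4]{Z}. The group $\{\lambda_1,\lambda_2\}$ is therefore isolated. By perturbation theory for forms \cite[Ch.~VII, \S4]{K}, the derivative of $J$ at $b$ in a bounded direction $h$ is $\int hq\,d\pi$. Hence $b$ maximizes the linear functional $\tilde b\mapsto\int\tilde bq\,d\pi$ on $\mathcal K$. It follows that there is a number $\nu\ge0$ with
\[
q\le\nu\ \text{ a.e.\ on }\{b<1/\varepsilon\},\qquad q\ge\nu\ \text{ a.e.\ on }\{b>\varepsilon\}.
\]
The second property gives $J(b)=\int bq\,d\pi\ge(1-\varepsilon)\nu$.

It remains to bound $q$ on $\{b=1/\varepsilon\}$. The flux $b\pi\phi_i'$ is absolutely continuous, with derivative $-\lambda_i\pi\phi_i$. It vanishes somewhere, because $\phi_i'$ has integral zero around the circle. So its absolute value is at most $\lambda_i\int|\phi_i|\,d\pi\le\lambda_i$. On $\{b=1/\varepsilon\}$ this gives $q\le C_2\varepsilon^2$, with $C_2=(C_1/\inf\pi)^2$.

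Thus $q\le\max(\nu,C_2\varepsilon^2)$ almost everywhere. Multiplying by $b$ and integrating gives $J(1)\le\max(\nu,C_2\varepsilon^2)$, so for small $\varepsilon$ the maximum is $\nu$. Then $F=(\phi_1,\phi_2)/\sqrt\nu$ is isotropic and $1$-Lipschitz, and
\[
\Viso\ge\frac2\nu\ge\frac{2(1-\varepsilon)}{J(b)} .
\]
Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\section{Examples of Optimal Schedules}\label{sec:ex}

\subsection{Pearson Diffusions}

Let $\pi$ be a normal, Gamma or Beta distribution. Then $\kappa$ is a polynomial of degree at most two, and it defines the Ornstein--Uhlenbeck, CIR or Jacobi process. By Theorem \ref{th:budget}(i), these processes and their time changes are the only optimal schedules at any finite time.

Knowing the initial law need not improve the rate. Let $\pi=N(0,1)$, and let $X_0\sim N(\delta,1)$ with $\delta>0$. The initial density is $h(x)=e^{\delta x-\delta^2/2}$. It is convex, so $(h(y)-h(x))/(y-x)\ge\delta h(x)$ for $x<y$, and $I(h)$ is finite. By \eqref{eq:mean},
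\[
\mathbb EX_t\ge e^{I(h)}e^{-B_t}
\]
for every schedule. The Ornstein--Uhlenbeck process has $\mathbb EX_t=\delta e^{-B_t}$, with the same exponent.

\subsection{Distributions on a Circle}

Let $\pi$ be uniform on the unit circle of the plane. The inclusion map is isotropic with variance $1$, so $\Lambda^*\le\widehat\sigma^2/2$. A constant variance attains this rate, and time dependence gains nothing.

For a distribution with two modes the gain can be arbitrarily large. On the circle $\R/2\mathbb Z$, let $d(x)$ be the distance from $x$ to $\{0,1\}$, and let $\pi\propto e^{-\beta d^2}$ with $\beta\ge8$. Comparison with a Gaussian gives $\pi(d^2)\le1/(2\beta)$, and so $\pi(d)\le1/4$.

The distance from $0$ is a $1$-Lipschitz function with variance $\pi((\frac12-d)^2)\ge\frac1{16}$. Hence every time-homogeneous reversible process with average variance $\widehat\sigma^2/2$ has rate at most $8\widehat\sigma^2$. Now let $F$ be isotropic and $1$-Lipschitz, and let $e$ be a unit vector orthogonal to $F(0)-F(1)$. Then $|e\cdot F-e\cdot F(0)|\le d$, so
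\[
\Var F=2\Var(e\cdot F)\le2\pi(d^2)\le1/\beta .
\]
By Theorem \ref{th:budget}(ii), $\Lambda^*\ge\beta\widehat\sigma^2/2$. Time dependence improves the optimal rate by a factor of at least $\beta/16$.

\subsection{The Star with Three Edges}

Let $\Gamma$ consist of three unit edges with a common end, and let $\pi$ be uniform. The distance from the centre has variance $1/12$. So every time-homogeneous process with $\pi(b)=1$ has rate at most $12$. By Theorem \ref{th:profile}, there is nevertheless a coefficient $0<a(t,x)\le1$ with the following property. For every $r$ there is a constant $C_r$ such that all solutions of $\partial_tu=\partial_x(a\,\partial_xu)$ on $\Gamma$ satisfy
\[
\|u(t)-\pi(u(0))\|\le C_r\,e^{-rt}\,\|u(0)\|\qquad(t\ge0).
\]
If one of the three edges is removed, then by Theorem \ref{th:avg} no coefficient $a\le1$ gives a better rate than $a=1$.

\section{Conclusions}\label{sec:con}

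We have determined the optimal convergence rate of diffusion processes whose variance function may depend on time and whose generator is always reversible for a given distribution. On an interval, time dependence never improves the worst-case $L^2$ convergence. On circles and branched graphs with density bounded above and below, the optimal rates are the mean of the first two eigenvalues and infinity, respectively. The speed limits hold at every finite time. The accelerations are asymptotic, and we have not bounded the duration of the steering words. It would be interesting to bound it, and to find the optimal rates on circles and branched graphs when the variance must stay above a fixed positive level.

\appendix

\section{Convergence of Propagators}

\begin{lemma}\label{lem:stab}
Let $a$ and $a_n$ be schedules that lie between $c^{-1}b$ and $cb$ on a time interval $[s,t]$, and let $a_n\to a$ almost everywhere. If $u_n(s)\to u(s)$ in $L^2$, then the solutions of \eqref{eq:fp} satisfy $u_n\to u$ in $C([s,t];L^2)$ and $\int_s^t\E_b(u_n-u)\to0$.
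\end{lemma}

\begin{proof}
The difference $w=u_n-u$ satisfies
\[
\frac12\frac{d}{d\tau}\|w\|^2+\E_{a_n}(w)=\int(a-a_n)\,u'w'\,d\pi\le\frac12\E_{a_n}(w)+\frac12\int\frac{(a-a_n)^2}{a_n}(u')^2\,d\pi .
\]
The last integrand is bounded by a constant times $b(u')^2$, which is integrable over space and time. Integrate in time and use dominated convergence.
\end{proof}

\begin{lemma}\label{lem:gate}
Let $\Gamma$ be a circle or a branched graph, let $Z$ be a set of gates, and let $U_n$ be the open $1/n$-neighbourhood of $Z$. Put $b_n=b/n^2$ on $U_n$ and $b_n=b$ elsewhere. Then $e^{-tH_{b_n}}\to G^Z_t$ strongly for every $t\ge0$. Consequently every word is a strong limit of propagators of piecewise constant schedules $a\le b$ of the same duration.
\end{lemma}

\begin{proof}
Let $\E^Z$ be the form on the cut graph, and extend all forms by $+\infty$ outside their domains. By Mosco's theorem \cite{Mo}, the semigroups converge strongly if two conditions hold:
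\begin{enumerate}
\item[(a)] if $f_n\to f$ weakly in $L^2$, then $\E^Z(f)\le\liminf\E_{b_n}(f_n)$;
\item[(b)] every $f$ is the strong limit of some $f_n$ with $\limsup\E_{b_n}(f_n)\le\E^Z(f)$.
\end{enumerate}
For (a), fix $j$. We have $b_n=b$ outside $U_j$ for $n\ge j$. So weak lower semicontinuity gives $\int_{\Gamma\setminus U_j}b(f')^2d\pi\le\liminf\E_{b_n}(f_n)$. Now let $j\to\infty$.

For (b), we may assume that $\E^Z(f)<\infty$, so that $f$ is bounded. Let $f_n$ equal $f$ outside $U_n$, and interpolate linearly across each component of $U_n$. Then $f_n\to f$ in $L^2$. The slope on $U_n$ is $O(n)$, so the energy there is $O(n^{-2}\cdot n^2\cdot n^{-1})\to0$.

The last assertion holds because products of strongly convergent contractions converge strongly.
\end{proof}

\end{document}
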